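\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\ua}[1]{{\uparrow}#1}
\newcommand{\da}[1]{{\downarrow}#1}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\problem}[4]{\par\medskip\noindent\textbf{Problem:} #1\newline
\emph{INPUT:} #2\newline\emph{#3:} #4\par\medskip}

\begin{document}

\title{Short Proofs for Dualization in Lattices\\ Given by Irreducibles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To dualize a monotone Boolean function on a finite lattice is to compute its
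maximal 0 values from its minimal 1 values. Babin and Kuznetsov proved that,
unless P = NP, this cannot be done in output polynomial time when the lattice is
given by its irreducible elements, and that the same holds for enumerating
minimal hypotheses. We give a simpler proof. In our reduction from SAT the
positive examples depend only on the number of variables, each clause is one
negative example, and the nontrivial hypotheses are the satisfying partial
assignments themselves. We also give a short proof of their subexponential bound
for distributive lattices, using a quasi-polynomial algorithm adapted from a
known halving method for hypergraphs.
\end{abstract}

\section{Introduction}

The minimal 1 values of a monotone Boolean function on a finite lattice determine
its maximal 0 values, and computing the second list from the first is called
dualization. For Boolean lattices it takes output quasi-polynomial
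time~\cite{fk96}. An arbitrary finite lattice can be specified by the order
between its join- and meet-irreducible elements, or equivalently by a formal
context~\cite{gw}. Dualization then becomes a learning problem: list the minimal
hypotheses for given positive and negative examples.

The main theorem of Babin and Kuznetsov~\cite{bk17} states that neither problem
can be solved in output polynomial time unless P = NP. More precisely, the
existence of an additional minimal hypothesis is NP-complete, and testing duality
is coNP-complete. We prove all of these statements from the NP-completeness of
SAT.

The reduction in~\cite{bk17} encodes the clauses in the closure operator of the
positive examples. It needs an auxiliary positive example for each clause, a
translation between hypotheses and assignments, and a closure computation in each
direction of the proof. We keep the formula out of the closure operator. The
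closed sets are then all sets of literals, with a flag attached to each
complementary pair, and the hypotheses can be read off from the definition. This
also shows that enumerating minimal hypotheses remains hard when the positive
examples generate a Boolean lattice.

The second theorem of~\cite{bk17} tests the duality of two antichains with $N$
members in total, in a distributive lattice with $n$ join-irreducibles, in time
$2^{O(n^{0.67}\log^3N)}$. Its proof combines a decomposition lemma, a
probabilistic estimate of frequencies and a recurrence from~\cite{fk96}. We
replace these by one halving lemma, which gives time $(nN)^{O(\log N)}$.

Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:hyp} contains
the reduction, and Section~\ref{sec:dual} restates it for dualization.
Section~\ref{sec:distr}, which is independent of these two, treats distributive
lattices.

\subsection{Related work}

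The closest work is~\cite{bk17}, which contains the only earlier proof of the
main theorem that we know. We retain its use of one attribute and one positive
example per literal, and its passage from hypotheses to dualization. We exchange
the roles of clauses and variables and dispense with the auxiliary examples. The
idea of hiding satisfying assignments behind a short list of obvious solutions is
due to Lawler, Lenstra and Rinnooy Kan~\cite{llr80}. Gurvich and
Khachiyan~\cite{gk99} used such constructions for monotone formulas.

Defrain and Nourine~\cite{dn20} proved the analogous hardness for a different
input, an implication base with premises of size at most two. Kobayashi, Kurita
and Wasa~\cite{kkw26} excluded output polynomial dualization even for Boolean
lattices, but under the Exponential Time Hypothesis, a stronger assumption than
$\mathrm{P}\ne\mathrm{NP}$.

For distributive lattices, quasi-polynomial time was first achieved by
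Elbassioni~\cite{elb20}, using several decomposition rules and balanced sets. His
bound is better than ours, and we claim only a shorter proof. Our algorithm
follows the method of Gaur~\cite{gaur99} for hypergraphs, developed
in~\cite{bm09,gm18}: either exclude a frequent vertex, or make an infrequent
vertex critical. What carries it over to ordered sets is that the frequent
elements form a downset.

\section{Preliminaries}\label{sec:prelim}

All lattices are finite. An antichain $\cA$ of a lattice is the set of minimal 1
values of exactly one monotone Boolean function. The \emph{0 values} of this
function are the elements $X$ such that $A\le X$ for no $A\in\cA$.

\begin{defn}
An antichain $\cB$ is \emph{dual} to $\cA$ if it is the set of maximal 0 values.
Equivalently,
\[
A\not\le B\quad\text{for all } A\in\cA,\ B\in\cB, \tag{$*$}
\]
and every element of the lattice lies above a member of $\cA$ or below a member
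of $\cB$.
\end{defn}

A \emph{context} $\K=(G,M,I)$ is a relation $I\subseteq G\times M$ between
\emph{objects} and \emph{attributes}. The \emph{row} of an object is the set of
its attributes. An \emph{intent} is an intersection of rows, the empty
intersection being $M$. The intents ordered by \emph{reverse} inclusion form the
\emph{concept lattice} of $\K$.

We recall the standard link with irreducibles~\cite{gw}. A lattice is isomorphic
to the concept lattice of the context that has its join-irreducibles as objects,
its meet-irreducibles as attributes, and $\le$ as the relation. This context is
obtained from any other context of the lattice by deleting duplicate rows and
columns, and then those that are intersections of others. Intents are restricted
to the remaining attributes. These translations take polynomial time, so we may
give a lattice by an arbitrary context.

\problem{Dualization}{A context and an antichain $\cA$ of its concept lattice.}
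{OUTPUT}{The antichain dual to $\cA$.}

\problem{Duality}{A context and antichains $\cA,\cB$ of its concept lattice
satisfying $(*)$.}{QUESTION}{Is $\cB$ dual to $\cA$?}

An algorithm runs in \emph{output polynomial time} if its running time is bounded
by a polynomial in the total size of its input and output.

\section{Minimal hypotheses}\label{sec:hyp}

Let $\K_+$ and $\K_-$ be contexts with the same attribute set $M$. Their rows are
called \emph{positive} and \emph{negative examples}.

\begin{defn}[see \cite{gk00,bk17}]
A \emph{hypothesis} is an intent of $\K_+$ that is contained in no negative
example. It is \emph{minimal} if it contains no other hypothesis.\footnote{If
there are no hypotheses, \cite{bk17} lists $M$ by convention, while we list
nothing. This case does not occur in our reduction.}
\end{defn}

\problem{Minimal hypotheses enumeration (MHE)}{Contexts $\K_+$ and $\K_-$.}
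{OUTPUT}{All minimal hypotheses.}

\problem{Additional minimal hypothesis (AMH)}{Contexts $\K_+$ and $\K_-$, and a
set $\mathcal{H}$ of minimal hypotheses.}{QUESTION}{Does some minimal hypothesis
lie outside $\mathcal{H}$?}

Let $F=C_1\wedge\dots\wedge C_k$ be a CNF in variables $x_1,\dots,x_n$. Let $L$
be the set of all $2n$ literals, and regard each clause as a subset of $L$. Take
$M=L\cup\{z_1,\dots,z_n\}$, where the new attribute $z_i$ flags a contradiction
in $x_i$. That is, for $Y\subseteq L$ put
\[
\widehat{Y}=Y\cup\{z_i \mid x_i\in Y\text{ and }\neg x_i\in Y\}.
\]
The examples are
\[
\text{positive: }\ \widehat{L\setminus\{l\}}\quad(l\in L),
\qquad\qquad
\text{negative: }\ L\setminus C_j\quad(1\le j\le k).
\]
They can be written down in polynomial time. Put $T_i=\{x_i,\neg x_i,z_i\}$.

\medskip
\noindent\textbf{Example.} For $F=(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$ the
two contexts are shown below. The minimal hypotheses are $T_1$, $T_2$ and the
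satisfying assignments $\{x_1,\neg x_2\}$ and $\{\neg x_1,x_2\}$.

\begin{center}
\begin{tabular}{|cc|ccc|ccc|}
\hline
 & & $x_1$ & $\neg x_1$ & $z_1$ & $x_2$ & $\neg x_2$ & $z_2$\\
\hline
$\K_+$ & $x_1$      &          & $\times$ &          & $\times$ & $\times$ & $\times$\\
       & $\neg x_1$ & $\times$ &          &          & $\times$ & $\times$ & $\times$\\
       & $x_2$      & $\times$ & $\times$ & $\times$ &          & $\times$ & \\
       & $\neg x_2$ & $\times$ & $\times$ & $\times$ & $\times$ &          & \\
\hline
$\K_-$ & $C_1$      &          & $\times$ &          &          & $\times$ & \\
       & $C_2$      & $\times$ &          &          & $\times$ &          & \\
\hline
\end{tabular}
\end{center}

\begin{thm}\label{thm:main}
The formula $F$ is unsatisfiable if and only if the minimal hypotheses are
exactly $T_1,\dots,T_n$.
\end{thm}

\begin{proof}
The map $Y\mapsto\widehat Y$ preserves intersections and sends $L$ to $M$, so the
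intents of $\K_+$ are exactly the sets $\widehat Y$ with $Y\subseteq L$.

If $Y$ contains both $x_i$ and $\neg x_i$, then $\widehat Y\supseteq T_i$, and
$\widehat Y$ is a hypothesis because no negative example contains $z_i$.
Otherwise $\widehat Y=Y$ is a partial assignment. It is a hypothesis iff it lies
in no $L\setminus C_j$, that is, iff it satisfies every clause.

Thus the disjoint sets $T_i$ are hypotheses, and a hypothesis containing none of
them exists iff $F$ is satisfiable. As every hypothesis contains a minimal one,
the claim follows.
\end{proof}

\begin{cor}\label{cor:mhe}
MHE cannot be solved in output polynomial time unless $\mathrm{P}=\mathrm{NP}$,
and AMH is NP-complete. Both statements hold even if the concept lattice of
$\K_+$ is Boolean.
\end{cor}

\begin{proof}
Run an output polynomial algorithm for MHE on the contexts built from $F$, for
the polynomial number of steps that its time bound allows for the output
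$T_1,\dots,T_n$. It halts with exactly these sets iff $F$ is unsatisfiable. This
decides SAT in polynomial time.

AMH is in NP, a certificate being a hypothesis that contains no member of
$\mathcal H$. For hardness we may assume that no literal occurs in every clause,
since otherwise $F$ is satisfiable. Then none of $\emptyset$, $\{x_i\}$,
$\{\neg x_i\}$ is a hypothesis, and these are the only intents strictly inside
$T_i$. So $\mathcal H=\{T_1,\dots,T_n\}$ consists of minimal hypotheses, and
there is an additional one iff $F$ is satisfiable.

Finally, the intents $\widehat Y$ form a lattice isomorphic to $2^L$.
\end{proof}

\section{Dualization in concept lattices}\label{sec:dual}

Dualization and MHE are two forms of one problem. This was observed
in~\cite{bk17}, and we include the argument.

\begin{lem}\label{lem:equiv}
An instance of MHE can be turned in polynomial time into an instance of
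Dualization whose 0 values are the hypotheses, and conversely. The maximal 0
values are then the minimal hypotheses.
\end{lem}

\begin{proof}
Since the order is reverse inclusion, a 0 value is an intent contained in no
member of $\cA$. Given $\K$ and $\cA$, it therefore suffices to take $\K_+=\K$
and to use the members of $\cA$ as negative examples.

Given $\K_+$ and $\K_-$, let $\K$ have all the examples as rows, and let $\cA$
consist of the inclusion-maximal negative examples. An intent of $\K$ contained
in no negative example is an intersection of positive examples only. So the 0
values are again the hypotheses.
\end{proof}

\begin{cor}\label{cor:dual}
For lattices given by their irreducible elements, Dualization cannot be solved in
output polynomial time unless $\mathrm{P}=\mathrm{NP}$, and Duality is
coNP-complete.
\end{cor}

\begin{proof}
The first claim follows from Lemma~\ref{lem:equiv} and Corollary~\ref{cor:mhe}.
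Non-duality is certified by an intent that is neither above a member of $\cA$ nor
below a member of $\cB$, so Duality is in coNP. For hardness, apply
Lemma~\ref{lem:equiv} to the contexts built from $F$ and put
$\cB=\{T_1,\dots,T_n\}$. This is an antichain of 0 values, so $(*)$ holds. By
Theorem~\ref{thm:main} it is dual to $\cA$ iff $F$ is unsatisfiable.
\end{proof}

The lattice in this proof need not be Boolean, although that of $\K_+$ is. A
negative example may contain $x_i$ and $\neg x_i$ without $z_i$, so adding it as
a row creates new intents.

\section{The distributive case}\label{sec:distr}

By Birkhoff's theorem~\cite{dp}, a distributive lattice is isomorphic to the
lattice of downsets of the poset $\cP$ of its join-irreducibles, with each
element sent to the set of join-irreducibles below it. We work in this
representation, so the order is now inclusion. Write $\da p=\{q\mid q\le p\}$ and
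$\ua p=\{q\mid q\ge p\}$ for $p\in\cP$.

Let $\cA,\cB$ be antichains of downsets satisfying $(*)$. Put $n=|\cP|$ and
$N=\max(2,|\cA|+|\cB|)$, and assume $n\ge1$.

\begin{defn}
A \emph{witness} is a downset that contains no member of $\cA$ and is contained
in no member of $\cB$.
\end{defn}

Thus $\cB$ is dual to $\cA$ iff there is no witness.

\subsection{Algorithm}

For a downset $U$ let $\cA_U=\{A\in\cA\mid A\subseteq U\}$. If $\cA_U$ is
nonempty, let $Z_U$ be the set of elements that belong to more than half of its
members. Since these members are downsets, so is $Z_U$. The algorithm shrinks $U$
by intersecting it with downsets from the fixed family
\[
\cD=\{\cP\setminus\ua p\mid p\in\cP\}\ \cup\ \{B\cup\da p\mid B\in\cB,\ p\in\cP\}.
\]
We call Search$(\cP)$ and report duality if it finds no witness.

\begin{algorithm}[ht]
\caption{Search$(U)$}\label{alg}
\begin{algorithmic}[1]
\IF{$\cA_U=\emptyset$}
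  \STATE if $U$ is a witness, output it and end the whole search
\ELSE
  \STATE if $Z_U$ is a witness, output it and end the whole search
  \FORALL{$D\in\cD$ with $|\cA_{U\cap D}|\le|\cA_U|/2$}
    \STATE Search$(U\cap D)$
  \ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:half}
Let $X$ be an inclusion-minimal witness, and let $U$ be a downset with
$\cA_U\ne\emptyset$ and $Z_U\ne X$. Then some $D\in\cD$ satisfies $X\subseteq D$
and $|\cA_{U\cap D}|\le|\cA_U|/2$.
\end{lem}

\begin{proof}
If there is $p\in Z_U\setminus X$, take $D=\cP\setminus\ua p$. It contains the
downset $X$, and it contains none of the members of $\cA_U$ that have $p$, which
are a majority.

Otherwise $Z_U\subsetneq X$. Choose $p$ maximal in $X\setminus Z_U$. As $Z_U$ is
a downset, $p$ is maximal in $X$, so $X\setminus\{p\}$ is a downset. It contains
no member of $\cA$ and is not a witness, hence it lies in some $B\in\cB$. Take
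$D=B\cup\da p$. Since $\da p\subseteq X$, we have $D=B\cup\{p\}\supseteq X$. By
$(*)$, every member of $\cA$ inside $D$ contains $p$. At most half of the members
of $\cA_U$ do so, because $p\notin Z_U$.
\end{proof}

\begin{thm}\label{thm:distr}
In a distributive lattice, Algorithm~\ref{alg} decides duality in time
$(nN)^{O(\log N)}$, and hence in time $2^{O(n^{0.67}\log^3N)}$. It outputs a
witness if there is one.
\end{thm}

\begin{proof}
The algorithm outputs only witnesses. Suppose that one exists, and fix a minimal
witness $X$. We show by induction on $|\cA_U|$ that Search$(U)$ succeeds whenever
$X\subseteq U$. If $\cA_U=\emptyset$, then $U$ itself is a witness. Otherwise
either $Z_U=X$, or Lemma~\ref{lem:half} provides a recursive call with
$X\subseteq U\cap D$, to which the induction hypothesis applies.

Each recursive call at least halves $|\cA_U|$, so the depth is at most
$\log_2N+1$. A call takes polynomial time and makes at most $|\cD|\le n(N+1)$
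further calls. The total time is $2^{O(\log N\cdot\log(nN))}$, which implies both
bounds.
\end{proof}

The whole dual of $\cA$ can now be listed. Start with $\cB=\emptyset$. While
there is a witness, enlarge it one element at a time to a maximal 0 value and add
that to $\cB$. Each added set is new, since the witness lies in no earlier one.
This takes one run of the algorithm per member of the dual, and one final run.

\section{Conclusion}

The hardness of dualization in concept lattices comes down to one construction.
Flag each contradiction by an attribute that no negative example has, and let the
negative examples be the complements of the clauses. Apart from the $n$ flagged
pairs, a minimal hypothesis then exists exactly when the formula is satisfiable.
For distributive lattices, a single halving lemma suffices for quasi-polynomial
time, although it does not reach the sharper bound of~\cite{elb20}.

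\end{document}
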